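\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand\re{\mathbb{R}}
\newcommand\cc{\mathcal{C}}
\newcommand\ck{\mathcal{K}}
\newcommand\ckp{\mathcal{K}_\infty^+}
\newcommand\cki{\mathcal{K}_\infty^{-1}}
\newcommand\ckf{\mathcal{K}_\infty^{\text{FxT}}}
\newcommand\klfx{\mathcal{KL}^{\text{FxT}}}
\newcommand\id{\mathrm{id}}
\newcommand\ua{\underline{\alpha}}
\newcommand\oa{\overline{\alpha}}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}

\begin{document}
\title{A Short Proof of the Lyapunov-Based Small-Gain Theorem for Fixed-Time Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the fixed-time small-gain theorem of Tang, Krsti\'c and Poveda. The theorem concerns two interconnected subsystems with $\cc^1$ fixed-time input-to-state stability (ISS) Lyapunov functions in implication form, with gains $\gamma_i$ and decay rates $\Psi_i$. We convert each Lyapunov level into a remaining time and add the two times. The argument needs no auxiliary lemmas and no nonsmooth calculus. It applies to all class $\ck_\infty$ gains with $\gamma_1\circ\gamma_2\le\id$, so the original requirement of power-type bounds on the gains can be dropped. It also bounds the settling time by $\sum_i\int_0^\infty ds/\Psi_i(s)$, and a second-order example shows that no smaller bound depending only on the rates is valid. The proof extends to finite networks with inputs under a cyclic small-gain condition.
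\end{abstract}

\section{Introduction}
Many control and optimization tasks must be completed by a deadline. Finite-time stability \cite{bhat} ensures that the equilibrium is reached, and fixed-time stability (FxTS) \cite{polyakov} ensures in addition that one deadline serves all initial conditions. For a system built from several components, one would like to deduce FxTS, together with the deadline, from Lyapunov functions for the components.

For asymptotic stability, this task is accomplished by the small-gain theorem for input-to-state stable (ISS) systems \cite{jtp}, its Lyapunov formulation \cite{jmw}, and its network versions \cite{drw,kj}; see \cite{survey} for a recent survey. Finite-time versions were given in terms of trajectories in \cite{hong}, and in terms of Lyapunov functions in \cite{li}, which introduced a rescaling by power functions. For fixed-time ISS (FxT ISS) systems \cite{lopez}, a trajectory-based theorem appears in \cite{zimenko}, and discrete-time theorems appear in \cite{rp1,rp2}.

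The Lyapunov-based fixed-time theorem in continuous time is due to Tang, Krsti\'c and Poveda \cite[Thm.~1]{tkp}. It assumes that each gain is majorized by a sum of powers, or by the inverse of such a sum, and that the majorants satisfy the small-gain condition. The proof forms a maximum of four rescaled functions and uses six lemmas to show that a two-power decay rate survives the rescalings. It then invokes a rule for the Dini derivative of a maximum and the Lyapunov theorem of \cite{polyakov}. The sequel \cite{tkp2} follows the same scheme while allowing inputs, locally Lipschitz Lyapunov functions, and more general sums of powers. We know of no other proof. Three matters are left for future work in \cite[Remark~2 and Sec.~VI]{tkp2}: weakening the structural condition on the gains, relating the settling time estimate to those of the subsystems, and treating networks.

The contribution of this paper is a proof of \cite[Thm.~1]{tkp} that uses none of those lemmas or cited results. We combine two classical objects: the max-form Lyapunov function of \cite{jmw}, and the integral $\int ds/\Psi(s)$, which turns a decay rate $\Psi$ into a time \cite{haimo,moulay}. The step that we believe to be new is to \emph{add} the two subsystems' integrals, evaluated at the levels set by the max-form function. At each instant one summand falls at least at unit speed, and the other moves in the same direction. The gains are never differentiated, so they may be any class $\ck_\infty$ functions that satisfy the small-gain condition. For $\cc^1$ Lyapunov functions and finite networks, this also settles the three matters above.

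Section \ref{sec_prelim} fixes the notation and definitions. Section \ref{sec_main} contains the proof, followed by an example showing that its settling time bound is sharp. Section \ref{sec_net} carries the argument over to networks with inputs, and Section \ref{sec_concl} concludes.

\section{Preliminaries}\label{sec_prelim}
\subsection{Notation}
The Euclidean norm is $|\cdot|$ and the identity map is $\id$. Inequalities between functions are pointwise. The class $\ck$ consists of the continuous, strictly increasing $\alpha:\re_{\ge0}\to\re_{\ge0}$ with $\alpha(0)=0$, and $\ck_\infty$ consists of its unbounded members. We write $\Psi\in\ckf$ if $\Psi(s)=as^p+bs^q$ with $a,b>0$ and $0<p<1<q$. A continuous $\beta:\re_{\ge0}^2\to\re_{\ge0}$ belongs to $\klfx$, with \emph{settling time function} $T:\re_{\ge0}\to\re_{\ge0}$, if $\beta(\cdot,0)\in\ck$, each $\beta(r,\cdot)$ is nonincreasing, and $\beta(r,t)=0$ for $t\ge T(r)$. Two more classes are needed only for comparison with \cite{tkp}: $\ckp$ is the set of finite sums $\sum_k c_ks^{r_k}$ with $c_k,r_k>0$, and $\cki$ is the set of their inverses.

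\subsection{Fixed-time stability}
Let $f:\re^n\to\re^n$ be continuous with $f(0)=0$, and consider
\begin{equation}\label{sys}
\dot x=f(x),\quad x(0)=x_0.
\end{equation}
Solutions need not be unique. The stability notions below are those used in \cite{tkp}.
\begin{definition}\label{def_fxts}
The origin of \eqref{sys} is \emph{FxTS} if there is $\beta\in\klfx$, with a bounded settling time function vanishing at $0$, such that every maximal solution is defined on $[0,\infty)$ and obeys $|x(t)|\le\beta(|x_0|,t)$ there.\QEDB
\end{definition}

\subsection{Fixed-time input-to-state stability}
In Section \ref{sec_net} we also consider
\begin{equation}\label{sysu}
\dot x=f(x,u),\quad x(0)=x_0,
\end{equation}
where $f$ is continuous, $f(0,0)=0$, and the input $u:\re_{\ge0}\to\re^m$ is measurable with $|u|_\infty:=\operatorname{ess\,sup}_{t}|u(t)|<\infty$.
\begin{definition}
System \eqref{sysu} is \emph{FxT ISS} if there are $\varrho\in\ck$ and $\beta\in\klfx$, with a continuous and bounded settling time function vanishing at $0$, such that for every input, every maximal solution is defined on $[0,\infty)$ and obeys $|x(t)|\le\beta(|x_0|,t)+\varrho(|u|_\infty)$ there.\QEDB
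\end{definition}

\section{Main Results}\label{sec_main}
\subsection{Analysis}
Let $x=(x_1,x_2)\in\re^{n_1}\times\re^{n_2}$ evolve according to
\begin{equation}\label{inter}
\dot x_1=f_1(x_1,x_2),\qquad \dot x_2=f_2(x_1,x_2),
\end{equation}
where $f_1,f_2$ are continuous and vanish at the origin. The standing hypothesis is that of \cite{tkp}.
\begin{assumption}\label{as1}
For $i=1,2$ and $j=3-i$, there are a $\cc^1$ function $V_i:\re^{n_i}\to\re_{\ge0}$, functions $\ua_i,\oa_i,\gamma_i\in\ck_\infty$, and a rate $\Psi_i(s)=a_is^{p_i}+b_is^{q_i}$ in $\ckf$ such that, for all $x$,
\begin{equation}\label{sandw}
\ua_i(|x_i|)\le V_i(x_i)\le\oa_i(|x_i|)
\end{equation}
and
\begin{align}
&V_i(x_i)\ge\gamma_i(V_j(x_j))\notag\\
&\quad\Rightarrow\ \nabla V_i(x_i)^\top f_i(x)\le-\Psi_i(V_i(x_i)).\label{imp}
\end{align}
\QEDB
\end{assumption}

To each rate we attach the quantities
\begin{equation}\label{clock}
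\tau_i(s):=\int_0^s\frac{dr}{\Psi_i(r)},\qquad T_i:=\int_0^\infty\frac{dr}{\Psi_i(r)}.
\end{equation}
Thus $\tau_i(s)$ is the time that $\dot z=-\Psi_i(z)$ takes to go from $s$ to $0$. Using $\Psi_i(r)\ge a_ir^{p_i}$ for $r\le1$ and $\Psi_i(r)\ge b_ir^{q_i}$ for $r\ge1$ gives the familiar bound of \cite{polyakov},
\begin{equation*}
T_i\le\frac1{a_i(1-p_i)}+\frac1{b_i(q_i-1)}<\infty.
\end{equation*}
In particular $\tau_i\in\ck$, and $\tau_i'=1/\Psi_i$ on $(0,\infty)$.

\vspace{0.1cm}
\begin{thm}\label{thm_main}
If system \eqref{inter} satisfies Assumption \ref{as1} and
\begin{equation}\label{sg}
\gamma_1\circ\gamma_2\le\id,
\end{equation}
then its origin is FxTS, with settling time at most $T_1+T_2$.\QEDB
\end{thm}
\vspace{0.1cm}

This contains \cite[Thm.~1]{tkp}. That theorem derives FxTS from Assumption \ref{as1} and the existence of $\hat\gamma_i\in\ckp\cup\cki$ with $\hat\gamma_i(s)>\gamma_i(s)$ and $\hat\gamma_1\circ\hat\gamma_2(s)<s$ for $s>0$, in which case $\gamma_1\circ\gamma_2\le\hat\gamma_1\circ\hat\gamma_2\le\id$.

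\vspace{0.1cm}
\begin{proof}
Put $\rho_1=\id$ and $\rho_2=\gamma_2$. By \eqref{sg}, $\gamma_i\circ\rho_j\le\rho_i$ for $j\ne i$. Define
\begin{equation}\label{Vtau}
V(x):=\max_i\rho_i^{-1}(V_i(x_i)),\qquad \tau:=\sum_i\tau_i\circ\rho_i.
\end{equation}
The map $\tau$ is an increasing homeomorphism of $[0,\infty)$ onto $[0,T_1+T_2)$. Along a maximal solution, write $v(t)=V(x(t))$ and $v_i(t)=V_i(x_i(t))$. At every time, $v_i\le\rho_i(v)$ for each $i$, with equality for some $i$. We claim that, as long as the solution exists,
\begin{equation}\label{key}
\tau(v(t))\le\max\{\tau(v(0))-t,\,0\}.
\end{equation}

We may assume $v(t)>0$. Fix $c\in(0,1)$, and let $t_*$ maximize the continuous function $s\mapsto\tau(v(s))+cs$ on $[0,t]$. Comparison with $s=t$ gives $v(t_*)\ge v(t)>0$. Suppose that $t_*>0$. Choose $i$ with $v_i(t_*)=\rho_i(v(t_*))$, and let $j\ne i$. At time $t_*$ we have
\begin{equation}\label{active}
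v_i=\rho_i(v)\ge\gamma_i(\rho_j(v))\ge\gamma_i(v_j),
\end{equation}
so by \eqref{imp} the derivative of $\tau_i(v_i(\cdot))$ at $t_*$ is $\dot v_i/\Psi_i(v_i)\le-1<-c$. Hence, for some $s\in[0,t_*)$,
\begin{align}
\tau_i\circ\rho_i(v(s))&\ge\tau_i(v_i(s))>\tau_i(v_i(t_*))+c(t_*-s)\notag\\
&=\tau_i\circ\rho_i(v(t_*))+c(t_*-s).\label{own}
\end{align}
This forces $v(s)>v(t_*)$, and therefore
\begin{equation}\label{other}
\tau_j\circ\rho_j(v(s))\ge\tau_j\circ\rho_j(v(t_*)).
\end{equation}
Adding \eqref{own} and \eqref{other} gives $\tau(v(s))+cs>\tau(v(t_*))+ct_*$, contrary to the choice of $t_*$. So $t_*=0$, whence $\tau(v(t))+ct\le\tau(v(0))$. Letting $c\to1$ proves \eqref{key}.

It remains to express \eqref{key} in terms of $|x|$. By \eqref{sandw}, $\ua(|x|)\le V(x)\le\oa(|x|)$ for the $\ck_\infty$ functions
\begin{equation*}
\ua(r)=\min_i\rho_i^{-1}\circ\ua_i(r/\sqrt2),\quad \oa(r)=\max_i\rho_i^{-1}\circ\oa_i(r).
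\end{equation*}
Since \eqref{key} gives $v(t)\le v(0)$, the solution is bounded and so exists for all $t\ge0$. Moreover, with $T:=\tau\circ\oa$,
\begin{equation}\label{beta}
\beta(r,t):=\ua^{-1}\circ\tau^{-1}\big(\max\{T(r)-t,\,0\}\big)
\end{equation}
satisfies $|x(t)|\le\beta(|x_0|,t)$. The function $\beta$ is continuous, nonincreasing in $t$, and zero for $t\ge T(r)$, and $\beta(\cdot,0)=\ua^{-1}\circ\oa\in\ck$. Finally, $T(0)=0$ and $T<T_1+T_2$.
\end{proof}
\vspace{0.1cm}

The function $V$ in \eqref{Vtau} is the max-form function of \cite{jmw}, without its smoothing of the gain. Examining a maximum point after adding a linear term is the usual device for proving monotonicity from one-sided derivatives. Because we look backward from $t_*$, any index that attains the maximum in \eqref{Vtau} will do, and ties need no separate treatment.

The saving over \cite{tkp,tkp2} comes from the sum in \eqref{Vtau}. Those papers transport the inequality $\dot V_i\le-\Psi_i(V_i)$ through a gain by the chain rule and then bound the result by two powers again. This requires estimates on the derivative of the gain, which explains both the structural condition and the lemmas. Here, subsystem $i$ is measured by its own summand of $\tau$, in which $\rho_i$ cancels against $\rho_i^{-1}$. Of the other summand we need only the monotonicity \eqref{other}.

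\vspace{0.1cm}
\begin{remark}
The proof in \cite{tkp} also produces a continuous Lyapunov function with a $\ckf$ decay rate for the interconnection. So does ours. Let $\bar T=T_1+T_2$, and put
\begin{equation*}
W:=h\circ\tau\circ V,\qquad h(z):=\tan^2\big(\pi z/(2\bar T)\big).
\end{equation*}
Since $h\circ\tau\in\ck_\infty$, the function $W$ lies between two $\ck_\infty$ functions of $|x|$. On $[0,\bar T)$ we have $h'=(\pi/\bar T)(h^{1/2}+h^{3/2})$. Applying \eqref{key} from an arbitrary initial time thus shows that the upper right Dini derivative of $W$ along solutions satisfies
\begin{equation*}
D^+W\le-(\pi/\bar T)\big(W^{1/2}+W^{3/2}\big).
\end{equation*}
The link between such rates and the tangent function is known from \cite{parsegov}.\QEDB
\end{remark}

\vspace{0.1cm}
\begin{remark}
For gains outside the scope of \cite{tkp}, let $g(z)=\operatorname{sgn}(z)(|z|^{1/3}+|z|^{5/3})$ and consider
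\begin{align*}
\dot x_1&=-2g(x_1)+g(\sinh x_2),\\
\dot x_2&=-2g(x_2)+g(\operatorname{arsinh}x_1).
\end{align*}
As $g$ is odd and increasing, Assumption \ref{as1} holds with $V_i=x_i^2$, $\Psi_i(s)=2s^{2/3}+2s^{4/3}$, $\gamma_1(s)=\sinh^2\sqrt s$, and $\gamma_2=\gamma_1^{-1}$. Members of $\ckp\cup\cki$ grow at most polynomially, so none majorizes $\gamma_1$. Theorem \ref{thm_main} applies with $\tau_i(s)=\frac32\arctan(s^{1/3})$, and every solution is at the origin by time $3\pi/2$.\QEDB
\end{remark}

\subsection{Second-order example}
One subsystem may have to wait until the other has almost settled. The next result uses this effect to show that $T_1+T_2$ is the best bound that depends only on $\Psi_1$ and $\Psi_2$.

\vspace{0.1cm}
\begin{thm}\label{thm_sharp}
Let $\Psi_1,\Psi_2\in\ckf$ and $0\le t_0<T_1+T_2$. There is a system \eqref{inter} with $n_1=n_2=1$ that satisfies Assumption \ref{as1} with these rates and with linear gains obeying $\gamma_1\circ\gamma_2(s)=s/2$, and that has a solution with $x(t_0)\ne0$.\QEDB
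\end{thm}
\vspace{0.1cm}
\begin{proof}
Choose $\mu>1$ with $\mu(1-p_i)<1$ for $i=1,2$. Let $V_i(z)=|z|^\mu$, which is $\cc^1$, and let
\begin{equation*}
g_i(z)=\frac{\operatorname{sgn}(z)}{\mu}\Big(a_i|z|^{1-\mu(1-p_i)}+b_i|z|^{1+\mu(q_i-1)}\Big).
\end{equation*}
Then $g_i$ is continuous, $g_i(0)=0$, and $V_i'g_i=\Psi_i(V_i)$. For $k>1$, consider
\begin{equation*}
\dot x_1=-\theta(x)g_1(x_1),\qquad\dot x_2=-g_2(x_2),
\end{equation*}
where $\theta(x)=1$ if $x_2=0$, and otherwise
\begin{equation*}
\theta(x)=\min\Big\{1,\max\Big\{0,\frac{V_1(x_1)}{k^2V_2(x_2)}-1\Big\}\Big\}.
\end{equation*}
The function $\theta$ is bounded, and continuous away from the origin, so the vector field is continuous. Since $\theta=1$ when $V_1\ge2k^2V_2$, Assumption \ref{as1} holds with $\gamma_1(s)=2k^2s$ and $\gamma_2(s)=s/(4k^2)$.

Take a solution with $v_1(0)=v_2(0)=k$. It obeys $\dot v_1=-\theta\Psi_1(v_1)$ and $\dot v_2=-\Psi_2(v_2)$. Up to time $t_k:=\tau_2(k)-\tau_2(1/k)$ we have $v_2\ge1/k$, hence $v_1\le k\le k^2v_2$ and $\theta=0$. Thus $v_1(t_k)=k$. Since $\frac{d}{dt}\tau_1(v_1)=-\theta\ge-1$ while $v_1>0$, it follows that $v_1(t)>0$ for all $t<t_k+\tau_1(k)$. This last quantity tends to $T_1+T_2$ as $k\to\infty$, so it exceeds $t_0$ for large $k$.
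\end{proof}

\section{Fixed-Time ISS of Finite Networks}\label{sec_net}
The sum in \eqref{Vtau} can have any finite number of terms, and the proof tolerates inputs. To see this, let \eqref{sysu} consist of $N\ge2$ subsystems
\begin{equation}\label{net}
\dot x_i=f_i(x,u),\quad x_i\in\re^{n_i},\quad i=1,\dots,N.
\end{equation}
\begin{assumption}\label{as2}
For each $i$ there are a $\cc^1$ function $V_i$ satisfying \eqref{sandw} with $\ua_i,\oa_i\in\ck_\infty$, gains $\chi_i\in\ck_\infty$ and $\gamma_{ij}\in\ck_\infty\cup\{0\}$ for $j\ne i$, and a rate $\Psi_i\in\ckf$ such that, for all $x$ and all $w\in\re^m$,
\begin{align}
&V_i(x_i)\ge\max\Big\{\chi_i(|w|),\ \max_{j\ne i}\gamma_{ij}(V_j(x_j))\Big\}\notag\\
&\quad\Rightarrow\ \nabla V_i(x_i)^\top f_i(x,w)\le-\Psi_i(V_i(x_i)).\label{impnet}
\end{align}
\QEDB
\end{assumption}

We define $\tau_i$ and $T_i$ by \eqref{clock}, as before.

\vspace{0.1cm}
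\begin{thm}\label{thm_net}
Suppose that \eqref{net} satisfies Assumption \ref{as2}, and that
\begin{equation}\label{cyc}
\gamma_{i_1i_2}\circ\gamma_{i_2i_3}\circ\dots\circ\gamma_{i_ki_1}\le\id
\end{equation}
for all $k\ge2$ and all distinct $i_1,\dots,i_k$. Then \eqref{net} is FxT ISS, with a settling time function bounded by $T_1+\dots+T_N$.\QEDB
\end{thm}
\vspace{0.1cm}
\begin{proof}
We obtain the $\rho_i$ by a standard construction (cf.\ \cite{kj,drw}). Call a list of distinct indices $i_1,\dots,i_k$ a path from $i_1$. Its gain is $\gamma_{i_1i_2}\circ\dots\circ\gamma_{i_{k-1}i_k}$, or $\id$ if $k=1$. Let $\rho_i\in\ck_\infty$ be the maximum of the gains of the finitely many paths from $i$. Placing $i$ in front of a path from $j\ne i$ yields either a path from $i$, or a cycle through $i$ followed by a path from $i$. By \eqref{cyc}, deleting the cycle does not decrease the gain. Hence $\gamma_{ij}\circ\rho_j\le\rho_i$.

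Define $V$ and $\tau$ by \eqref{Vtau}, and let $\chi=\max_i\rho_i^{-1}\circ\chi_i$. Fix an input and a maximal solution, and put $d=\chi(|u|_\infty)$. We claim that
\begin{equation}\label{keynet}
\tau(v(t))\le\max\{\tau(v(0))-t,\ \tau(d)\}.
\end{equation}
We may assume $v(t)>d$. Take $c$ and $t_*$ as in the proof of Theorem \ref{thm_main}, so that $v(t_*)>d$. Suppose $t_*>0$, and choose $i$ with $v_i(t_*)=\rho_i(v(t_*))$. Then $v_i(t_*)>\chi_i(|u|_\infty)$, and $v_i(t_*)\ge\gamma_{ij}(v_j(t_*))$ for all $j\ne i$, as in \eqref{active}. By \eqref{impnet}, the ratio
\begin{equation*}
\nabla V_i(y_i)^\top f_i(y,w)\,/\,\Psi_i(V_i(y_i))
\end{equation*}
is at most $-1$ for $y=x(t_*)$ and $|w|\le|u|_\infty$. By continuity and compactness, it is less than $-c$ for all such $w$ and all $y$ in a neighborhood of $x(t_*)$. So near $t_*$ the function $\tau_i(v_i(\cdot))$ is absolutely continuous, with derivative less than $-c$ almost everywhere. Integration gives \eqref{own} for some $s\in[0,t_*)$, and \eqref{other} follows for every $j\ne i$. Their sum contradicts the choice of $t_*$. Thus $t_*=0$, and letting $c\to1$ proves \eqref{keynet}.

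By \eqref{keynet}, $v(t)\le\max\{v(0),d\}$, so the solution exists for all $t\ge0$. Define $\ua$, $\oa$, $T$ and $\beta$ as in the proof of Theorem \ref{thm_main}, with $\sqrt N$ in place of $\sqrt2$. Then \eqref{keynet} gives
\begin{equation*}
|x(t)|\le\max\big\{\beta(|x_0|,t),\ \ua^{-1}\circ\chi(|u|_\infty)\big\},
\end{equation*}
and $T=\tau\circ\oa$ is continuous, vanishes at $0$, and is bounded by $T_1+\dots+T_N$.
\end{proof}

\section{Conclusion}\label{sec_concl}
The fixed-time small-gain theorem of \cite{tkp} follows from the single estimate \eqref{key}, which is obtained by adding the remaining times of the two subsystems. The proof covers all $\ck_\infty$ gains with $\gamma_1\circ\gamma_2\le\id$, and it yields the settling time bound $T_1+T_2$, which is optimal among bounds that depend only on the decay rates. For $\cc^1$ Lyapunov functions and under the cyclic small-gain condition, it also gives FxT ISS of finite networks. Sharper bounds that take the size of the gains into account, and versions for hybrid systems, remain to be explored.

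\end{document}
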